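# EXTREMES OF A GAUSSIAN PROCESS IN SEQUENTIAL DENSITY ESTIMATION: A SHORT PROOF AND A CORRECTION

Claude

*Autonomous unpublished manuscript*

*SUMMARY.* Prakasa Rao (1979) stated a limit law for the extremes of the Gaussian process related to a sequential delta-sequence estimator of a Lipschitz density. We give a short proof of its lower half under his assumptions, by choosing points at which the covariance matrix is diagonally dominant. The upper half is false as stated: it fails for the normal kernel with window widths $n^{-p}$, $1/2<p<1$. We prove it, and hence the limit law, under an increment condition weaker than the estimate on which the original argument relies.

## 1. Introduction

Recursive kernel estimators of a density $f$ were studied by Yamato (1972) and Deheuvels (1974). Prakasa Rao (1979), cited below as PR, extended them to the delta-sequences of Walter and Blum (1976). His principal result, Theorem 3.4 of PR, concerns the Gaussian process $\rho_n$ having the normalized covariance of the estimator. In the notation of Section 2, it asserts that, on a finite interval $I$,

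$$(-\log\Delta_n)^{-1/2}\sup_{x\in I}\rho_n(x)\ \xrightarrow{p}\ \Big(2\gamma\sup_{x\in I}f(x)\Big)^{1/2}. \tag{1.1}$$

The lower half of (1.1) is Theorem 3.1 of PR. Its proof follows Silverman (1976). It applies the second moment method to the time spent above a high level, and needs bivariate normal estimates from Cramér and Leadbetter (1967) and a pointwise rate of decay for the covariance. General Gaussian theory offers another route, through the comparison inequality of Slepian (1962); see Lopes and Yao (2018).

Our aim is to prove this theorem, at full strength, with none of these tools. We choose about $1/\Delta_n$ points minimizing the sum of the absolute covariances. The covariance matrix at these points is then diagonally dominant, so that the process there is a vector of independent normal variables plus an independent remainder. The only limit theorem needed is the one for the maximum of independent normal variables.

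The upper half of (1.1), whose proof is omitted in PR, cannot be proved as stated, and we give a counterexample. We prove it under a rescaled form of the increment estimate used in PR. This form holds, for instance, for the normal kernel with window widths $n^{-p}$, $0<p\leqslant 1/2$.

The individual devices have precedents. Minimizing a sum of pair interactions goes back to Fekete (1923). Weber (2011) uses diagonal dominance for small deviations of Gaussian vectors. Splitting off a vector with independent coordinates is a standard device. The closest result to our last step is that of Hartigan (2014), who bounds a Gaussian maximum below in terms of the least eigenvalue, by successive conditioning. The upper bound is the classical chaining argument in the form due to Fernique (1975), and no novelty is claimed for that method.

Section 2 gives the assumptions and two covariance estimates. Section 3 contains the limit theorems and the counterexample.

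## 2. The estimator and its covariance

Let $X,X_1,X_2,\dots$ be independent with density $f$, where $f$ is Lipschitz of order $\lambda$, $0<\lambda\leqslant1$. Such a density is bounded. Let $h_n$ decrease to zero, and put

$$\gamma_n=\sum_{i=1}^n h_i,\qquad \Delta_n=\frac1{\gamma_n}\sum_{i=1}^n h_i^2,\qquad f_n(x)=\frac1{\gamma_n}\sum_{i=1}^n h_i\,\delta_{h_i}(x-X_i).$$

We suppose that $\gamma_n\to\infty$, so that $\Delta_n\to0$. The functions $\delta_t$ are non-negative, bounded and integrable. They are of positive type $\alpha>0$: for some $A,B>0$, as $t\to0$,

$$\int_{-A}^B\delta_t=1+O(t^\alpha),\qquad \sup_{|v|\geqslant t^\alpha}\delta_t(v)=O(t^\alpha),\qquad \|\delta_t\|_\infty\simeq t^{-1}. \tag{2.1}$$

We also assume conditions (2.19) and (2.26) of PR, namely

$$\frac1{\gamma_n}\sum_{i=1}^n h_i^2\int_R\delta_{h_i}^2\ \to\ \gamma\in(0,\infty) \tag{2.2}$$

and, for some $\eta,\beta\geqslant0$ with $\eta+\beta>1$,

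$$\int_{|v|\geqslant r}|v|^\eta\,\delta_t(v)\,dv=O(t^{\eta+\beta}/r^\beta),\qquad r>0. \tag{2.3}$$

*These are the assumptions of Theorem 3.1 of PR, and they are in force throughout.* Taking $r=\min(A,B)$ in (2.3) and using (2.1), we get

$$\sup_i\|\delta_{h_i}\|_1<\infty. \tag{2.4}$$

No other use is made of (2.3). The letter $C$ denotes constants independent of $i,n,x,y$.

Write $c_i(x,y)=h_i\operatorname{cov}[\delta_{h_i}(x-X),\delta_{h_i}(y-X)]$. Then

$$R_n(x,y)\equiv\gamma_n\operatorname{cov}[f_n(x),f_n(y)]=\frac1{\gamma_n}\sum_{i=1}^n h_i\,c_i(x,y).$$

Each $c_i$ is continuous, since $f$ is bounded and translation is continuous in $L_2(R)$.

**Lemma 2.1 :** *We have $c_i(x,x)\leqslant C$ and $\int_R|c_i(x,y)|\,dy\leqslant Ch_i$. Moreover,*

$$R_n(x,x)\to\gamma f(x)\quad\textit{uniformly in }x, \tag{2.5}$$

*and there is a constant $C_0>0$ such that*

$$\int_R|R_n(x,y)|\,dy\leqslant C_0\Delta_n\quad\textit{for all }n\textit{ and }x. \tag{2.6}$$

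*Proof :* Let $t=h_i$. We have $t\delta_t\leqslant C$ by (2.1), and $E\delta_t(x-X)\leqslant C$ by (2.4). Hence $c_i(x,x)\leqslant C$. For non-negative $U,V$, we have $|\operatorname{cov}(U,V)|\leqslant E(UV)+EU\,EV$. Integrating in $y$ gives

$$\int_R|c_i(x,y)|\,dy\leqslant 2t\,\|\delta_t\|_1\,E\delta_t(x-X)\leqslant Ct,$$

and (2.6) follows. Next,

$$\Big|c_i(x,x)-f(x)\,t\!\int_R\delta_t^2\Big|\leqslant\int_R t\,\delta_t^2(v)\,|f(x-v)-f(x)|\,dv+Ct.$$

The factor $t\delta_t(v)|f(x-v)-f(x)|$ is at most $Ct^{\alpha\lambda}$ for $|v|<t^\alpha$, and at most $Ct^{1+\alpha}$ elsewhere. By (2.4), the right side therefore tends to zero uniformly in $x$ as $i\to\infty$. Averaging with the weights $h_i/\gamma_n$ and using (2.2) gives (2.5). ∎

## 3. Extremes of the related Gaussian process

As in PR, let $\rho_n$ be a continuous Gaussian process with mean zero and covariance $R_n$. We say that $\liminf Z_n\geqslant c$ in probability if $P(Z_n>c')\to1$ for every $c'<c$, and similarly for $\limsup$. Since $-\rho_n$ has the same law as $\rho_n$, statements about infima follow from those about suprema.

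**Theorem 3.1** (Theorem 3.1 of PR) **:** *Let $I_0$ be an open interval and $M=\sup_{I_0}f$. Under the assumptions of Section 2,*

$$\liminf_{n\to\infty}\,(-\log\Delta_n)^{-1/2}\sup_{I_0}\rho_n\geqslant(2\gamma M)^{1/2},\qquad \limsup_{n\to\infty}\,(-\log\Delta_n)^{-1/2}\inf_{I_0}\rho_n\leqslant-(2\gamma M)^{1/2}$$

*in probability.*

*Proof :* The variances $R_n(x,x)$ are bounded, so for $M=0$ it is enough to evaluate $\rho_n$ at one point. Otherwise fix $0<s<(\gamma M)^{1/2}$. By (2.5), there are $\varepsilon>0$ and a compact interval $J\subset I_0$ of length $l>0$ such that $R_n(x,x)\geqslant s^2+\varepsilon$ on $J$ for all large $n$. Let $N$ be the integer part of $\varepsilon l/(C_0\Delta_n)$.

Choose $(x_1,\dots,x_N)\in J^N$ to minimize the continuous function $\sum_{j<k}|R_n(x_j,x_k)|$. Moving one point $x_j$ to any $y\in J$ cannot decrease this sum. Averaging over $y$ and using (2.6), we get, for every $j$,

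$$\sum_{k\ne j}|R_n(x_j,x_k)|\leqslant\frac1l\int_J\sum_{k\ne j}|R_n(y,x_k)|\,dy\leqslant\frac{NC_0\Delta_n}{l}\leqslant\varepsilon .$$

Since $2|z_jz_k|\leqslant z_j^2+z_k^2$, it follows that, for all real $z_1,\dots,z_N$,

$$\sum_{j,k}z_jz_k\,R_n(x_j,x_k)\geqslant s^2\sum_jz_j^2. \tag{3.1}$$

Thus subtracting $s^2$ from the diagonal leaves a covariance matrix. Hence $(\rho_n(x_j))_{j\leqslant N}$ has the law of $(s\xi_j+W_j)_{j\leqslant N}$, where the $\xi_j$ are independent standard normal variables and $W$ is a centred Gaussian vector independent of them.

Let $\tau$ be the index of the largest $\xi_j$. Then

$$\max_j\,(s\xi_j+W_j)\geqslant s\max_j\xi_j+W_\tau .$$

As $\tau$ is independent of $W$, we have $EW_\tau^2\leqslant\max_jEW_j^2\leqslant C$. Also $(2\log N)^{-1/2}\max_j\xi_j\to1$ in probability, and $\log N\sim-\log\Delta_n$. The lower limit in the theorem is therefore at least $s\sqrt2$. Let $s$ increase to $(\gamma M)^{1/2}$. ∎

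*Remark 1 :* Suppose that $Q_n$ is a continuous covariance and $R_n-Q_n$ is non-negative definite. Suppose also that $Q_n$ satisfies (2.5), and satisfies (2.6) with a positive sequence $b_n\to0$ in place of $\Delta_n$. Choosing the points by means of $Q_n$ gives (3.1) for $Q_n$, and hence for $R_n$. So Theorem 3.1 holds with $b_n$ in place of $\Delta_n$. This is needed only for the counterexample.

We turn to the upper bound. Let $0<a_n\to0$. We say that $\rho_n$ is *regular at scale $a_n$* if, for all large $n$,

$$\{E[\rho_n(x)-\rho_n(y)]^2\}^{1/2}\leqslant k(|x-y|/a_n)\qquad\text{whenever }|x-y|\leqslant a_n, \tag{3.2}$$

where $k$ is a non-decreasing function on $[0,1]$ with $k(0)=k(0+)=0$ and

$$\int_0^1(-\log u)^{1/2}\,k(du)<\infty. \tag{3.3}$$

The integral condition is (3.23) of PR.

**Theorem 3.2 :** *In addition to the assumptions of Section 2, suppose that $\rho_n$ is regular at scale $a_n$. Let $I_n$ be intervals of finite length $l_n>0$, let $M_1=\sup_{\cup I_n}f$, and suppose that $\varepsilon_0=\inf\{\varepsilon>0:l_na_n^{\varepsilon}\to0\}$ is finite. Then*

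$$\limsup_{n\to\infty}\,(-\log a_n)^{-1/2}\sup_{I_n}|\rho_n|\leqslant\{2(1+\varepsilon_0)\gamma M_1\}^{1/2}\quad\textit{in probability.}$$

For $a_n=\Delta_n$ this is the conclusion of Theorem 3.3 of PR, where we read the exponent $-\varepsilon$ in the definition of $\varepsilon_0$ as a misprint for $\varepsilon$.

*Proof :* If $Y_1,\dots,Y_q$, $q\geqslant2$, are centred normal variables with variances at most $\sigma^2$, then summing the normal tail bounds gives

$$P\big[\max_j|Y_j|>\sigma(2\log q)^{1/2}\big]\leqslant(\log q)^{-1/2}. \tag{3.4}$$

By continuity we may take $I_n$ closed. Put

$$N=\lceil(1+l_n)/a_n\rceil,\qquad u_j=2^{-2^j},\qquad N_j=N/u_j .$$

Divide $I_n$ into $N_j$ equal cells, and let $G_j$ be the set of their left end points. These sets increase and have dense union. Link each $x\in G_{j+1}$ to the nearest $x'\in G_j$ with $x'\leqslant x$. By (3.2), $\rho_n(x)-\rho_n(x')$ has standard deviation at most $k(u_j)$.

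Fix $m$, and let $\bar\sigma_n^2=\sup_{I_n}R_n(x,x)$. Apply (3.4) to the values of $\rho_n$ on $G_m$, and to the links from $G_{j+1}$ to $G_j$ for each $j\geqslant m$. By continuity of $\rho_n$,

$$\sup_{I_n}|\rho_n|\leqslant\bar\sigma_n(2\log N_m)^{1/2}+\sum_{j\geqslant m}k(u_j)(2\log N_{j+1})^{1/2}$$

outside an event of probability at most $\sum_{j\geqslant m}(\log N+2^j\log2)^{-1/2}$. This probability tends to zero by dominated convergence.

Now $\bar\sigma_n^2\leqslant\gamma M_1+o(1)$ by (2.5), $\log N_m\sim\log N$, and $\log N_{j+1}\leqslant2^{j+2}\log N$. Hence, in probability,

$$\limsup_{n\to\infty}\,(2\log N)^{-1/2}\sup_{I_n}|\rho_n|\leqslant(\gamma M_1)^{1/2}+2\sum_{j\geqslant m}2^{j/2}k(u_j).$$

The series converges, since

$$\sum_{j\geqslant0}2^{j/2}k(u_j)\leqslant\int_0^1\sum_{j:\,u\leqslant u_j}2^{j/2}\,k(du)\leqslant C\int_0^1(-\log u)^{1/2}k(du).$$

Let $m\to\infty$. Finally, for each $\varepsilon>\varepsilon_0$ we have $N\leqslant a_n^{-1-\varepsilon}$ for large $n$, and the result follows. ∎

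**Theorem 3.3** (corrected form of Theorem 3.4 of PR) **:** *In addition to the assumptions of Section 2, suppose that $\rho_n$ is regular at a scale $a_n$ with $\log a_n\sim\log\Delta_n$. Let $I$ be a finite interval of positive length and $M=\sup_If$. Then*

$$(-\log\Delta_n)^{-1/2}\sup_I\rho_n\xrightarrow{p}(2\gamma M)^{1/2},\qquad(-\log\Delta_n)^{-1/2}\inf_I\rho_n\xrightarrow{p}-(2\gamma M)^{1/2}.$$

*Proof :* Apply Theorem 3.1 to the interior of $I$, and Theorem 3.2 with $I_n=I$ and $\varepsilon_0=0$. ∎

*Remark 2 :* The upper bound in PR rests on inequality (3.4) of that paper,

$$E[\rho_n(x)-\rho_n(y)]^2\leqslant C|x-y|^\lambda,$$

used with $C$ independent of $n$. Since $\Delta_n\leqslant h_1$, this would imply regularity at scale $\Delta_n$. Our hypothesis thus asks for less than the original argument uses.

That inequality is, however, never true. By (2.5) and (2.6), the average of its left side over $y\in[x,x+l]$ tends to a limit which is at least $\gamma f(x)$. This exceeds $Cl^\lambda$ if $f(x)>0$ and $l$ is small. The preceding estimate, (3.3) of PR, fails for the same reason, since it would make these increments tend to zero.

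*Remark 3 :* Regularity can be checked on the delta-family. Suppose that, for a function $k$ as in (3.3),

$$t\int_R[\delta_t(u+v)-\delta_t(u)]^2\,du\leqslant k^2(|v|/t),\qquad|v|\leqslant t. \tag{3.5}$$

For $|x-y|\leqslant h_n$, monotonicity of $k$ and of $\{h_i\}$ gives

$$E[\rho_n(x)-\rho_n(y)]^2\leqslant\frac{\|f\|_\infty}{\gamma_n}\sum_{i=1}^nh_i\,k^2(|x-y|/h_i)\leqslant\|f\|_\infty\,k^2(|x-y|/h_n).$$

So $\rho_n$ is regular at scale $h_n$, and Theorem 3.3 applies whenever $\log h_n\sim\log\Delta_n$. If $\delta_t(u)=t^{-1}K(u/t)$ with $K$ of bounded variation, then (3.5) holds with $k(u)=Cu^{1/2}$.

*Example :* We show that the additional hypothesis in Theorem 3.3 cannot be dropped. Let $\delta_t(u)=t^{-1}K(u/t)$, with $K$ the standard normal density. Let $h_n=n^{-p}$, $0<p<1$, and let $f$ be any Lipschitz density with $M=\sup_If>0$.

Condition (2.1) holds for any $\alpha\in(0,1)$, condition (2.2) holds with $\gamma=\int K^2$, and (2.3) holds with $\eta=2$, $\beta=0$. By Remark 3, $\rho_n$ is regular at scale $h_n$, and it has a continuous version by Kolmogorov's criterion. Theorem 3.2 gives

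$$\limsup_{n\to\infty}\,(p\log n)^{-1/2}\sup_I\rho_n\leqslant(2\gamma M)^{1/2}\quad\text{in probability.}$$

For the reverse inequality, let $m$ be the integer part of $n/\log n$, and put

$$Q_n=\frac1{\gamma_n}\sum_{m<i\leqslant n}h_i\,c_i .$$

Then $R_n-Q_n$ is non-negative definite. By Lemma 2.1, its diagonal is at most $C\gamma_m/\gamma_n\to0$, and $\int_R|Q_n(x,y)|\,dy\leqslant Ch_m$. Remark 1 therefore applies with $b_n=h_m$. Since $-\log h_m\sim p\log n$, we conclude that

$$(p\log n)^{-1/2}\sup_I\rho_n\xrightarrow{p}(2\gamma M)^{1/2}.$$

On the other hand, $\gamma_n\simeq n^{1-p}$, while $\sum_{i\leqslant n}h_i^2$ is of order $n^{1-2p}$, $\log n$ or $1$ according as $p<1/2$, $p=1/2$ or $p>1/2$. Hence $-\log\Delta_n\sim\min(p,1-p)\log n$, and

$$(-\log\Delta_n)^{-1/2}\sup_I\rho_n\ \xrightarrow{p}\ \Big\{2\gamma M\max\Big(1,\frac p{1-p}\Big)\Big\}^{1/2}.$$

Thus (1.1) holds for $0<p\leqslant1/2$ and fails for $1/2<p<1$, although PR admits this kernel and all these window widths. For $p=3/4$ the limit is $\sqrt3$ times the stated value. The reason is that, when $\sum h_i^2<\infty$, the size of $\Delta_n$ is set by the first few observations, whose share of the variance tends to zero.
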